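# Safety Stock for Battery Swapping with Random States of Charge: A Sharp $\lambda^{1/3}\ln\lambda$ Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Battery-swapping networks for electric vehicles are commonly planned with a square-root formula for spare batteries. We determine what a station needs when incoming batteries differ in their states of charge and the station may choose which battery to hand out. Requests form a Poisson process of rate $\lambda$, recharge times $S$ are i.i.d. and observed on arrival, and a fixed fraction $\alpha\in(0,1)$ of drivers must receive a ready battery. Suppose $S$ has a finite mean and a bounded density $f$ that is continuous and positive at the $\alpha$-quantile $q$. We prove that, as $\lambda\to\infty$, the minimum number of batteries is

$$\lambda E[S;\,S\le q]+(\kappa+o(1))\left(\frac{\alpha^2\lambda}{f(q)}\right)^{1/3}\ln\lambda,$$

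where $\kappa\in(0,0.31)$ is universal. The lower bound holds even for a station that knows all future requests. It is attained by an online policy that only accepts or declines requests, so the formula is also the staffing law for the Erlang loss system with observed service times. Under the same assumptions, first-in, first-out and highest-charge-first issuing are both suboptimal to first order.

*Key words:* electric vehicles; battery swapping; safety stock; loss systems; interval scheduling

## 1. Introduction

Battery swapping lets an electric vehicle (EV) refuel in minutes, at the price of an expensive stock of batteries at every station. The way this stock grows with demand matters for the whole infrastructure plan. It determines the gain from consolidating stations, the load on the grid, and the cost of supporting several battery standards.

Mak, Rong, and Shen (2013) build their network design models on the formula

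$$I=t\lambda+\Phi^{-1}(\alpha)\sqrt{t\lambda}. \tag{1}$$

Here $\lambda$ is the demand rate, $t$ the required charging time, $\alpha$ the service level, and $\Phi$ the standard Normal distribution function. The formula assumes first-in, first-out (FIFO) reuse of batteries. The authors point out that FIFO need not be optimal, since batteries come in with different states of charge (SOC). They conjecture that it is nonetheless a good heuristic, and they support this by simulating it against highest-SOC-first (HSF) issuing.

We ask how many batteries the *best* policy needs when service is measured by the SOC delivered. We consider one station with Poisson demand and a fixed service level. Recharge times are i.i.d., observed on arrival, and have a density that is regular at the service quantile. For this model we find the requirement to second order as $\lambda\to\infty$, including the constant (Theorem 1). There are three main findings.

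First, the optimal safety stock has order $\lambda^{1/3}\ln\lambda$. A station can absorb a surge by declining requests with borderline recharge times. Those requests all have nearly the same recharge time, so each correction returns one recharge later as a disturbance in supply. The logarithm is the unavoidable cost of managing these echoes on many time scales.

Second, neither foresight nor the freedom to hand out unfinished batteries has any value at this order. An online accept-or-decline policy achieves the same constant as a clairvoyant station that may issue batteries arbitrarily.

Third, with random SOCs, formula (1) describes HSF rather than FIFO. The two policies generally differ by a number of batteries proportional to $\lambda$, and each exceeds the optimum by such a number.

We discuss related work in §2 and state the model and main theorem in §3. In §§4 and 5 we present the bound on all policies and the policy that attains it. We draw implications for planning in §6 and conclude in §7. The appendix contains the proofs.

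## 2. Literature Review

Spare batteries are a recurring theme in research on swapping. Avci et al. (2015) embed a station inventory model in a study of adoption, and Qi et al. (2023) combine location decisions with repairable inventory. Sloothaak et al. (2021) prove resource pooling under square-root provisioning with exponential charging times. These papers do not optimize over which incoming batteries to recharge.

An accept-or-decline station is a loss system with reusable resources. Static policies for such systems lose at most order $\sqrt\lambda$ against the fluid bound (Levi and Radovanović 2010). Kim and Randhawa (2018) show that dynamic pricing in a queue leads to cube-root scaling. For reusable resources with smooth valuations, Balseiro et al. (2023) obtain a cube-root loss that is tight, up to logarithmic factors, among stock-dependent policies. Xie et al. (2025) and Bray (2026) study logarithmic losses with finitely many classes. Admission in these models is based on value or class. In ours it is based on the realized duration, so the control changes the distribution of admitted durations. The insensitivity property used by Balseiro et al. is then unavailable.

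Our sample-path problem is to select as many intervals as possible with overlap at most $I$. Faigle and Nawijn (1995) and Carlisle and Lloyd (1995) show that a greedy rule solves it exactly. To our knowledge, the second-order behavior of its value for Poisson input with continuous durations has not been determined.

We connect that value to a variational problem for curves in a Brownian potential. This problem descends from the planar matching theorem of Leighton and Shor (1989), whose relevance to online packing was shown by Shor (1986). It also appears in the work of Ding and Wirth (2023) on the random field Ising model. Otto et al. (2025) prove that its value has a logarithmic growth constant, and Otto and Palmieri (2026) quantify the convergence. We take the existence and positivity of that constant from Otto et al. Our contributions are the reduction of the stocking problem to it and the matching online policy.

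## 3. Problem Description and Notation

### 3.1. Demand and Recharge Times

A battery is *ready* once it reaches the SOC promised to customers. All batteries follow the same charging curve, so the SOC of an incoming battery determines the time it needs to become ready. Request $i$ arrives at time $a_i$ with recharge time $S_i$. Its *ready time* is $e_i=a_i+S_i$.

**Assumption 1.** *Arrivals form a Poisson process of rate $\lambda$. The $S_i$ are positive, i.i.d., independent of the arrivals, and observed on arrival. Their distribution $F$ has a finite mean and a bounded density $f$.*

**Assumption 2.** *The service level $\alpha\in(0,1)$ is fixed, and $f$ is continuous and positive at a point $q$ with $F(q)=\alpha$.*

We call a request *short* if $S_i\le q$, and we write $m=E[S;\,S\le q]$. Limits are taken as $\lambda\to\infty$ with $F$ and $\alpha$ fixed.

### 3.2. Swapping Station Operations

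The station starts at time 0 with $I$ ready batteries and charges its whole stock in parallel. Each driver leaves at once with one of the $I+1$ batteries present. The request is *served* if that battery is ready, and *declined* if the driver keeps her own battery. If a physical exchange is compulsory, one extra battery reserved for declined requests has the same effect.

A *clairvoyant* policy knows all future requests and may hand out any battery. An *admission* policy knows only the requests seen so far, and it either serves or declines each one. Under an admission policy, the station is an $I$-server loss system with observed service times.

The *service rate* of a policy is $\liminf_{T\to\infty}T^{-1}E[\text{number served in }(0,T]]$. For a given class of policies, let $V(I)$ be the supremum of this rate. Let $I^*(\lambda)$ be the least $I$ for which some policy in the class has service rate at least $\alpha\lambda$.

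The greedy rule cited in §2 takes a simple form here: hand out a ready battery if there is one, and otherwise the battery with the latest ready time. It attains the clairvoyant optimum without knowing $\lambda$ or $F$. However, it may give a driver less charge than she brought, which an admission policy never does.

### 3.3. The Stocking Law

Let $W_1,W_2,\ldots$ be independent two-sided standard Brownian motions. For a path $x=(x_0,\ldots,x_n)$ with $x_0=0$, set

$$W(x)=\sum_{k=1}^nW_k(x_k),\qquad \mathcal E(x)=\frac12\sum_{k=1}^n(x_k-x_{k-1})^2.$$

Call $x$ *pinned* if $x_n=0$, and let $M_n=E\sup_{x\text{ pinned}}\{W(x)-\mathcal E(x)\}$. By Otto et al. (2025, Theorem 2), there is a constant $\Lambda\in(0,\infty)$ such that

$$\frac{M_L}{L\ln L}\to\Lambda\quad\text{as }L\to\infty\text{ through powers of two}. \tag{2}$$

Define

$$\kappa=\frac{4^{1/3}\Lambda}{3},\qquad \Gamma=\Gamma(\lambda)=\kappa\left(\frac{\alpha^2\lambda}{f(q)}\right)^{1/3}\ln\lambda.$$

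We show in §A.2 that $\kappa<0.31$.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold. Let $I=\lambda m+(c+o(1))\Gamma$ for a fixed real $c$. Then, for clairvoyant policies and for admission policies alike,*

$$V(I)=\alpha\lambda+(c-1+o(1))\,\Gamma/q.$$

*Consequently, for both classes,*

$$I^*(\lambda)=\lambda m+(1+o(1))\,\Gamma(\lambda). \tag{3}$$

Every admission policy is available to a clairvoyant station, so the first statement follows from Propositions 1 and 2 below. The second follows because $V$ is nondecreasing in $I$. The case $c=0$ gives the exact asymptotic loss against the fluid bound $\alpha\lambda$.

## 4. A Bound on All Policies

For the analysis, extend the request process to negative times. For $s\le t$, define

$$\begin{aligned}
Q(s)&=\#\{i:S_i\le q,\ a_i\le s<e_i\},\\
A(s,t)&=\#\{i:S_i\le q,\ s<e_i\le t\},\\
N(s,t)&=\#\{i:s<a_i,\ e_i\le t\},\\
D(s,t)&=\#\{i:S_i\le q,\ a_i\le s,\ e_i>t\}+\#\{i:S_i>q,\ a_i>s,\ e_i\le t\}.
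\end{aligned}$$

Thus $Q$ is the load that would result from accepting exactly the short requests. Splitting the requests in $A(s,t)$ according to whether $a_i\le s$ gives

$$A(s,t)-N(s,t)=Q(s)-D(s,t). \tag{4}$$

These counts are Poisson, with $EQ(s)=\lambda m$, $EA(s,t)=\alpha\lambda(t-s)$, and

$$ED(s,t)=\lambda\psi(t-s),\qquad \psi(v)=\int_q^v(F(y)-\alpha)\,dy.$$

The function $\psi$ is convex and vanishes only at $q$. Moreover, $\psi(q+y)\sim f(q)y^2/2$ as $y\to0$.

Our starting point is to inspect the stock at a sequence of times. The resulting inequality is a form of the easy direction of the min–max theorem of Greene (1976).

**Lemma 1.** *On every sample path, for every policy and all $0=t_0<\cdots<t_n$, the number of requests served by time $t_n$ is at most*

$$I+A(0,t_n)+\sum_{k=0}^{n-1}\big[I-Q(t_k)+D(t_k,t_{k+1})\big].$$

The inspection times may be chosen in hindsight. We want them to fall on peaks of $Q$ while staying about $q$ apart. Informally, bending a run of $\ell$ inspections by a distance $y$ gains about $\sqrt{\lambda y\ell}$ and costs about $\lambda y^2/\ell$. The best choice, $y\approx\ell\lambda^{-1/3}$, yields order $\lambda^{1/3}$ per inspection at every dyadic scale $\ell\le\lambda^{1/3}$. The next result shows that these gains add up.

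**Proposition 1.** *Under the hypotheses of Theorem 1, every clairvoyant policy has service rate at most $\alpha\lambda+(c-1+o(1))\Gamma/q$.*

## 5. An Asymptotically Optimal Admission Policy

### 5.1. Booking by Ready Time

The policy adapts the idea of protection levels from revenue management, with priority given to earlier ready times. Set

$$K=\ln\lambda,\quad b=q+\lambda^{-1/3}K^{2/3},\quad \varepsilon=b/\lceil\lambda\rceil,\quad T=\lceil\lambda\rceil b.$$

The policy restarts every $T$ time units, so we describe one cycle. *Grid times* are the multiples of $\varepsilon$ in $[0,T]$. For a grid time $t>0$, *slot* $t$ is the set of ready times $(t-\varepsilon,t]$. For $a\le s<t$, let

$$R(a,s,t)=\#\{i:a<a_i\le s<e_i\le t\}.$$

Its mean is $\lambda\int_a^s[F(t-y)-F(s-y)]\,dy\le\lambda(s-a)$. We use the margin $z(u)=C_z(\sqrt{\lambda uK}+K)$, where $C_z$ is a sufficiently large constant.

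**Algorithm 1.** All slots start closed. At each grid time $a$:

1. For each grid time $s\ge a$, compute $B_a(s)$, the number of requests booked so far with ready time after $s$.
2. Permanently open every slot $t\le\min\{a+b,T\}$ such that
$$B_a(s)+ER(a,s,t)+z(s-a)\le I\quad\text{for all grid times }s\in[a,t). \tag{5}$$
3. During $(a,a+\varepsilon]$, *book* each request whose ready time lies in an open slot, and serve it if a ready battery is in stock. Decline all other requests.

All batteries are ready at time $T$, so every cycle starts from the same state.

### 5.2. Performance Guarantee

The cutoff $b$ must be close enough to $q$ that the margins $z$ cost only $o(\Gamma)$. It must also leave enough requests with $S>q$ available to offset fluctuations. Its effect is to replace $\psi$ by

$$\psi_b(v)=\psi(\min\{v,b\})+\xi\,(v-b)^+,\qquad \xi=F(b)-\alpha.$$

The next lemma shows that, even with this weaker penalty, no choice of inspection times gains much more than $\Gamma$ per step. Here "with high probability" (w.h.p.) means with failure probability $O(\lambda^{-p})$ for any prescribed $p$, where constants may depend on $p$.

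**Lemma 2.** *Suppose Assumptions 1 and 2 hold, and fix $\eta\in(0,1/10)$. W.h.p., all grid times $t_0<\cdots<t_n$ satisfy*

$$\sum_{k=0}^n[Q(t_k)-\lambda m]\le(1-\eta)\Psi+(1+4\eta)n\Gamma+\lambda,\qquad\text{where }\ \Psi=\lambda\sum_{k=1}^n\psi_b(t_k-t_{k-1}).$$

Whenever a slot opens late, a violation of (5) identifies an earlier time at which the station was nearly full. Tracing these times backward gives a sequence along which Lemma 1 is nearly tight. Applying Lemma 2 to that sequence yields the guarantee.

**Proposition 2.** *Under the hypotheses of Theorem 1, Algorithm 1 has service rate at least $\alpha\lambda+(c-1-o(1))\Gamma/q$.*

## 6. Implications for Infrastructure Planning

### 6.1. Comparisons of Issuing Policies

FIFO hands out the battery that has been in stock longest. HSF hands out the battery in stock with the earliest ready time. Let $I_{\rm FIFO}$ and $I_{\rm HSF}$ be the least stocks with which they reach service rate $\alpha\lambda$.

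**Proposition 3.** *Under Assumptions 1 and 2,*

$$I_{\rm FIFO}=q\lambda+o(\lambda),\qquad I_{\rm HSF}=\lambda ES+\Phi^{-1}(\alpha)\sqrt{\lambda ES}+O(1).$$

The two policies therefore agree to first order only when $q=ES$. Neither is optimal to first order, because $m<\alpha\min\{q,ES\}$.

As an example, take the charging curve and SOC distribution simulated by Mak et al. (2013, §3.3). Promise an SOC of 0.9, disregard batteries arriving above it, and let $\alpha=0.9$. The limiting numbers of batteries per unit of hourly demand are about 1.06 for FIFO, 0.97 for HSF, and 0.86 at the optimum. This does not contradict their simulation at 15 requests per hour. It shows that the close agreement does not persist as stations grow.

### 6.2. Uncertain Adoption

In the demand model of Mak et al., a station's rate is proportional to $Y=\sum_lv_l\tilde z_l$, with weights set by the routing plan. We take the weights to be nonnegative and not all zero. The finitely many factors $\tilde z_l$ are independent. They have known means, positive variances, and supports $[\underline z_l,\bar z_l]\subset(0,\infty)$. Let $\mathbb F$ be the family of such laws, assumed nonempty. Batteries are stocked after $Y$ is observed.

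Let $\check Y$ denote $Y$ when each factor has the two-point law with the given moments and an atom at $\bar z_l$.

**Proposition 4.** *Suppose Assumptions 1 and 2 hold, with $F$ not depending on the factors. As the market size $\nu\to\infty$,*

$$\sup_{\mathbb P\in\mathbb F}E_{\mathbb P}\,I^*(\nu Y)=\nu m\,EY+(1+o(1))\,\Gamma(\nu)\,E[\check Y^{1/3}].$$

The worst-case distribution in their Proposition 1 thus remains asymptotically worst under optimal issuing, with a cube root replacing the square root.

### 6.3. Value of Standardization

Suppose two incompatible standards have fixed market shares $\delta$ and $1-\delta$. Suppose also that they have the same $F$ and are each held to level $\alpha$. By (3), unifying them saves

$$\big(\delta^{1/3}+(1-\delta)^{1/3}-1+o(1)\big)\,\Gamma(\lambda)$$

batteries. Formula (1) predicts a saving larger by a factor of order $\lambda^{1/6}/\ln\lambda$. At large stations, good issuing is a substitute for pooling.

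## 7. Conclusion

We have found the second-order battery requirement of a station with Poisson demand, observed i.i.d. recharge times, and a fixed service level at which the density is regular. The safety stock is asymptotic to $\kappa(\alpha^2\lambda/f(q))^{1/3}\ln\lambda$, both for clairvoyant issuing and for online admission. The same law applies to any loss system that meets these assumptions and counts customers equally.

The result is asymptotic. Our error terms are smaller than $\Gamma$ only by slowly varying factors, so we make no claim of numerical accuracy at small stations. The exact value of $\kappa$ remains open. So does the network problem in which declined drivers continue to the next station. Finally, our policy saves batteries by declining the most depleted vehicles. A contract that specifies only a served fraction rewards this behavior, which providers should consider when writing service guarantees.

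## Appendix. Proofs

### A.1. Conventions and Tools

Fix $\eta\in(0,1/10)$ and take $\lambda$ large. Constants $C$ may depend on $F,\alpha,c,\eta,p$. All $o(\cdot)$ terms are deterministic and uniform over the times and paths considered.

Let $\theta=\lambda f(q)$ and $w=K^{-1/7}$. Let $L$ be the power of two in $[\lambda^{1/3}K^{-2/3},2\lambda^{1/3}K^{-2/3})$. Then $\ln L\sim K/3$, and

$$\Gamma\sim\Lambda\left(\frac{(2\alpha\lambda)^2}{\theta}\right)^{1/3}\ln L,\qquad L\Gamma\asymp K^{2/3}\sqrt{\lambda L},\qquad \xi\asymp\lambda^{-1/3}K^{2/3}. \tag{6}$$

We use four standard facts. See Adler and Taylor (2007, Chapter 2) for (T2) and (T3), and Ethier and Kurtz (1986, §7.5) for (T4).

**(T1) Bernstein.** A Poisson variable $X$ satisfies $|X-EX|\le C(\sqrt{K\,EX}+K)$ w.h.p. Hence $|X-EX|\le\eta'EX+CK$ for any fixed $\eta'>0$.

This holds simultaneously for polynomially many counts. It also holds for $D(s,t)$ simultaneously over all real $0\le s\le t\le\lambda^2$. Indeed, rounding $s,t$ to multiples of $1/\lambda$ changes the mean by $O(1)$. It changes the count by at most the number of arrival and ready times in two cells, which is $O(K)$ w.h.p.

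**(T2) Sudakov–Fernique.** If separable centered Gaussian processes satisfy $E(X_u-X_v)^2\le E(X'_u-X'_v)^2$ for all $u,v$, then $E\sup_u(X_u+d_u)\le E\sup_u(X'_u+d_u)$ for deterministic $d_u$.

**(T3) Gaussian concentration.** If $\operatorname{Var}X_u\le\varsigma^2$ for all $u$, a finite supremum $\sup_u(X_u+d_u)$ has variance at most $\varsigma^2$. It deviates from its mean by more than $y$ with probability at most $2e^{-y^2/(2\varsigma^2)}$.

**(T4) Komlós–Major–Tusnády.** A unit-rate Poisson process $\Pi$ can be coupled with a Brownian motion $B$ so that $\sup_{u\le\lambda}|\Pi(u)-u-B(u)|\le CK$ w.h.p.

A *field* $G$ is a family of independent, continuous, centered Gaussian processes $G_k$ with $G_k(0)=0$. It has *rate at most* $\rho$ if $E(G_k(y)-G_k(y'))^2\le\rho|y-y'|$ for all $k,y,y'$. The reverse inequality defines *rate at least* $\rho$. We write $G(x)=\sum_kG_k(x_k)$.

Consider a field of rate at most $2\lambda$ and paths with at most $L$ steps and $|x_k|\le w$. By (T3) and (6), any supremum of $G(x)$ plus a deterministic term is w.h.p. within

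$$C\sqrt{\lambda LK}=o(L\Gamma) \tag{7}$$

of its mean. Finally, Brownian scaling gives, for any set $\mathcal X$ of paths,

$$E\sup_{x\in\mathcal X}\{\sqrt\rho\,W(x)-\tau\mathcal E(x)\}=(\rho^2/\tau)^{1/3}\,E\sup_{x\in(\tau^2/\rho)^{1/3}\mathcal X}\{W(x)-\mathcal E(x)\}. \tag{8}$$

### A.2. Brownian Estimates

**Lemma 3.** *The following hold as $L\to\infty$ through powers of two, uniformly in $1\le n\le L$.*

(a) *Over paths $g$ with $n$ steps and a free right end, $E\sup\{W(g)-\mathcal E(g)\}\le(\Lambda+o(1))\,n\ln L$.*

(b) *Over paths with $0=r_0\le\cdots\le r_n\le H$, $E\sup W(r)\le C\sqrt{HL}\,(\ln L)^{3/4}$.*

(c) *For a constant $C_0$, over pinned paths with $L$ steps and $\mathcal E(x)\le C_0L\ln L$, $E\sup\{W(x)-\mathcal E(x)\}\ge(\Lambda-o(1))L\ln L$.*

Part (b) is a Gaussian form of the Leighton–Shor bound. We derive all three parts from (2).

*Proof.* (a) Write $g_k=x_k+kv$ with $x$ pinned. Then $\mathcal E(g)=\mathcal E(x)+nv^2/2$, and

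$$\sum_k|g_k-g'_k|\le\sum_k|x_k-x'_k|+n^2|v-v'|.$$

By (T2), the expectation is at most $M_n+nE\sup_v\{W_1(v)-v^2/2\}\le M_n+Cn$. Let $L'$ be the power of two in $[L\ln L,2L\ln L)$. Concatenating pinned paths gives $\lfloor L'/n\rfloor M_n\le M_{L'}$. Now apply (2) to $L'$.

(b) By (T2) we may take $n=L$, and by scaling we may take $H=L$. Rounding each $r_k$ down to an integer costs at most $CL\sqrt{\ln L}$ in expectation, by the Gaussian tail of Brownian oscillations on unit intervals.

An integer path $r$ defines a staircase from $(0,0)$ to $(L,L)$ whose $k$th horizontal step is at height $r_k$. Let $g_j$ be the number of vertical steps minus the number of horizontal steps among its first $j$ steps. Then $g$ is pinned, has $2L$ steps, and has $\mathcal E(g)=L$. Counting the unit squares between two staircases gives $\sum_j|g_j-g'_j|=2\sum_k|r_k-r'_k|$. By (T2) and (8), for any $\tau>0$,

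$$E\sup_rW(r)\le E\sup_gW(g)\le\tau L+\tau^{-1/3}M_{2L}.$$

Take $\tau=(\ln L)^{3/4}$.

(c) Let $X_J$ be the supremum of $W(x)$ over pinned paths with $\mathcal E(x)\le2J$. By (8), $EX_J\le J/2+4^{1/3}M_L$. For large $C_0$, this is at most $3J/4$ whenever $J\ge J_0=C_0L\ln L$.

These paths have $|x_k|\le2\sqrt{LJ}$, so $\operatorname{Var}X_J\le2L^{3/2}J^{1/2}$. Therefore

$$E(X_J-J)^+\le4\operatorname{Var}(X_J)/J\le8L^{3/2}J^{-1/2}.$$

The restricted supremum is nonnegative. The unrestricted one thus exceeds it by at most $\sum_{j\ge0}(X_{2^jJ_0}-2^jJ_0)^+$, which has mean $O(L)$. Apply (2). $\square$

*The bound on $\kappa$.* Write a pinned path with $2L$ steps as $x_{2j}=2y_j$ and $x_{2j-1}=y_{j-1}+y_j+u_j$. Then $\mathcal E(x)=2\mathcal E(y)+\sum_ju_j^2$ and $\|x-x'\|_1\le4\|y-y'\|_1+\|u-u'\|_1$. By (T2) and (8), $M_{2L}\le2M_L+LM_2$, so $\Lambda\le M_2/(2\ln2)$.

Janson et al. (2010) compute $E\sup_{v\in\mathbb R}\{W_1(v)-v^2/2\}=0.996\ldots$. Hence $M_2<2^{-1/3}$ and $\kappa<2^{1/3}/(6\ln2)<0.31$.

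### A.3. Gaussian Approximation of the Load

**Lemma 4.** *Fix $s$. On an extension of the probability space there are fields $G^1,G^2,G^3$ on $[-w,w]$ such that, w.h.p.,*

$$\Big|Q(s+kq+y)-Q(s+kq)-\sum_{j=1}^3G^j_k(y)\Big|\le CK\quad\text{for all }1\le k\le L,\ |y|\le w.$$

*The field $G^1$ has rate at least $2\lambda(\alpha-Cw)$ and at most $2\alpha\lambda$. The fields $G^2$ and $G^3$ have rate at most $C\lambda w$. The three fields need not be independent of one another.*

*Proof.* Let $U$ be the union of the disjoint windows $s+kq+[-w,w]$, $1\le k\le L$. From the short requests, form four point processes on $U$:

1. arrival times in $U$ whose ready time is outside $U$;
2. ready times in $U$ whose arrival time is outside $U$;
3. arrival times of requests with both times in $U$;
4. ready times of requests with both times in $U$.

Each is a Poisson process. The first two are independent, since they come from disjoint sets of requests. An interval of length $q$ meets $U$ in measure at most $2w$, so the last two have intensity at most $2w\|f\|_\infty\lambda$. The intensities of processes 1 and 3 sum to $\alpha\lambda$, as do those of processes 2 and 4.

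An increment of $Q$ within a window counts arrival times minus ready times, and the two means cancel. We may therefore center all four processes.

Read each process on each half-window, outward from the center. After a deterministic time change, (T4) approximates it by a Brownian motion. Draw these Brownian motions conditionally independently given the requests, each from its conditional law given the process it approximates. This preserves all the independence above, as well as independence across half-windows within each process.

Let $G^1$ be the signed sum of the first two approximations. Let $G^2$ and $G^3$ be the signed third and fourth. A union bound completes the proof. $\square$

### A.4. Proofs of Lemma 1 and Proposition 1

*Proof of Lemma 1.* Call a request with $a_i>0$ *retained* if its battery stays at the station throughout $[a_i,e_i)$. Each request served by $t_n$ uses up either one of the $I$ initial batteries or the battery of a retained request with $e_i\le t_n$.

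A retained request with $e_i\in(t_k,t_{k+1}]$ either is counted by $N(t_k,t_{k+1})$ or has its battery in stock at $t_k$. The number served is therefore at most $I+\sum_k[I+N(t_k,t_{k+1})]$. Apply (4). $\square$

*Proof of Proposition 1.* Let $\mathcal X$ consist of the pinned paths with $L$ steps and $\mathcal E(x)\le C_1\lambda^{-2/3}LK$, for a large constant $C_1$. On $\mathcal X$,

$$|x_k|\le\sqrt{2L\mathcal E(x)}=O(K^{-1/6}).$$

Hence $|x_k|\le w$, and the times $t_k=kq+x_k$ increase. Define

$$Z=\max_{x\in\mathcal X}\sum_{k=0}^{L-1}\big[Q(t_k)-Q(kq)-D(t_k,t_{k+1})\big].$$

Since $D(s,s+q)=0$, the choice $x=0$ shows that $Z\ge0$.

By (T1) and the expansion of $\psi$, w.h.p. $\sum_kD(t_k,t_{k+1})\le(1+2\eta)\theta\mathcal E(x)+CLK$ throughout $\mathcal X$. Lemma 4 with $s=0$ then gives, w.h.p.,

$$Z\ge\sup_{\mathcal X}\{G^1(x)-(1+4\eta)\theta\mathcal E(x)\}-\sum_{j=2}^3\sup_{\mathcal X}\{-G^j(x)-\eta\theta\mathcal E(x)\}-CLK.$$

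By (T2), (8), Lemma 3(c), and (6), the first supremum has mean at least $(1-o(1))(1+4\eta)^{-1/3}L\Gamma$. By (T2), (8), and (2), the other two have mean $O(w^{2/3}L\Gamma)$. By (7), $Z\ge(1-3\eta/2)L\Gamma$ w.h.p. Since $Z\ge0$, it follows that $EZ\ge(1-2\eta)L\Gamma$.

Now choose maximizing inspection times separately in each of $n$ consecutive intervals of length $Lq$. The paths are pinned, so they join up. By Lemma 1 and stationarity, the expected number served by time $nLq$ is at most

$$I+\alpha\lambda nLq+nL\big[I-\lambda m-(1-2\eta)\Gamma\big].$$

Divide by $nLq$ and let $n\to\infty$. Since $\eta$ is arbitrary, the result follows. $\square$

### A.5. Proof of Lemma 2

*Step 1: One block.* Call a sequence of grid times a *block* if $n\le L$ and $\Psi\le L\Gamma$. We show that w.h.p. every block satisfies

$$\sum_{k=0}^n[Q(t_k)-\lambda m]\le(1-2\eta)\Psi+(1+3\eta)n\Gamma+o(L\Gamma). \tag{9}$$

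Put $v_k=t_k-t_{k-1}$ and write $t_k=t_0+kq+g_k+r_k$. Here $g_0=r_0=0$, the increments of $g$ are $\min\{v_k,b\}-q$, and those of $r$ are $(v_k-b)^+$. Because $L\Gamma/\lambda\to0$, the increments of $g$ tend to zero uniformly. Thus

$$\Psi=(1+o(1))\theta\mathcal E(g)+\lambda\xi r_n. \tag{10}$$

So $(g,r)$ belongs to the deterministic set $\mathcal Y_n$ of pairs with $r$ nondecreasing,

$$\theta\mathcal E(g)\le2L\Gamma,\qquad r_n\le H:=L\Gamma/(\lambda\xi)=O(K^{-1/3}).$$

On $\mathcal Y_n$ we have $|g_k+r_k|\le\sqrt{2L\mathcal E(g)}+H=O(K^{-1/6})$, which is at most $w$.

Let $G$ be a field of rate at most $\rho\le2\lambda$. By the triangle inequality, the increment variances of $G(g+r)$ are at most those of $\sqrt\rho\,[W(g)+W'(r)]$, where $W'$ is an independent copy of $W$. By (T2), (8), and Lemma 3(a,b),

$$E\sup_{\mathcal Y_n}\{G(g+r)-\tau\mathcal E(g)\}\le(\rho^2/\tau)^{1/3}(\Lambda+o(1))\,n\ln L+C\sqrt{\lambda HL}\,K^{3/4}.$$

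The last term is $O(K^{7/12}\sqrt{\lambda L})$, which is $o(L\Gamma)$ by (6).

Apply this bound to the fields of Lemma 4 with $s=t_0$. Take $\tau=(1-5\eta)\theta$ for $G^1$ and $\tau=\eta\theta$ for $G^2$ and $G^3$. Since $(1-5\eta)^{-1/3}<1+3\eta$ and $w\to0$, (6) and (7) give, w.h.p.,

$$\sum_{k=0}^n[Q(t_k)-Q(t_0+kq)]\le(1-3\eta)\theta\mathcal E(g)+(1+3\eta)n\Gamma+o(L\Gamma)$$

for all blocks with this $t_0$ and $n$.

The interval $[a_i,e_i)$ of a short request contains at most one of the times $t_0+kq$. Hence $\sum_{k=0}^nQ(t_0+kq)$ is Poisson with mean $(n+1)\lambda m$. By (T1), it is within $o(L\Gamma)$ of that mean w.h.p. Together with (10), this proves (9) for fixed $t_0$ and $n$. The event (9) concerns only the requests, so we may take a union bound over the $O(\lambda^2L)$ choices of $(t_0,n)$.

*Step 2: Any sequence.* Partition the points of the sequence, from left to right, into maximal blocks. Each block but the last, together with the step that follows it, has more than $L$ steps or contributes more than $L\Gamma$ to $\Psi$. There are therefore at most $1+n/L+\Psi/(L\Gamma)$ blocks.

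Sum (9) over the blocks. The error terms total $o(L\Gamma)+o(n\Gamma)+o(\Psi)$, which is at most $\lambda+\eta n\Gamma+\eta\Psi$. $\square$

### A.6. Proof of Proposition 2

We work on an event of probability $1-O(\lambda^{-10})$. On it, Lemma 2 holds and (T1) holds for all counts used below. With $C_z$ large, it also holds that

$$|R(a,s,t)-ER(a,s,t)|\le z(s-a)/2$$

for all grid times $a\le s<t$, and that each grid cell contains at most $z(0)/2$ arrivals.

Let $\sigma(t)$ be the time at which slot $t$ opens. We have $\sigma(t)\le t$, because (5) is vacuous when $a=t$. If (5) holds for a slot, it holds for every earlier slot, so $\sigma$ is nondecreasing. A request with ready time in slot $t$ is booked exactly when $a_i>\sigma(t)$.

*Step 1: Every booked request is served.* Fix a grid time $s$ with $B_s(s)>0$. Let $t$ be the largest slot opened before $s$, and put $a=\sigma(t)$. Then $a<s<t$, and every request booked in $(a,s]$ has ready time at most $t$. By (5),

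$$B_s(s)\le B_a(s)+R(a,s,t)\le I-z(s-a)/2\le I-z(0)/2.$$

The final bound also holds if $B_s(s)=0$. At most $z(0)/2$ requests arrive in $(s,s+\varepsilon]$. So at most $I$ booked intervals $[a_i,e_i)$ ever overlap, and each booked request finds a ready battery.

*Step 2: Late slots.* Define the deficit

$$\Delta(s,t)=A(s,t)-\#\{\text{booked requests with }e_i\in(s,t]\}.$$

It is additive over adjacent intervals. Call a slot $t>b$ *late* if $\sigma(t)>t-b$. For a late slot, (5) fails at $a=\sigma(t)-\varepsilon\ge t-b$ for some $s\in[a,t)$. Choose one such $s$ and call it the *witness* of $t$.

Since $\sigma$ is nondecreasing, every request counted by $B_a(s)$ has ready time in $(s,t]$. Every request that arrives after $a+\varepsilon$ with ready time in $(s,t]$ is booked. The number booked with ready time in $(s,t]$ is therefore at least

$$B_a(s)+R(a,s,t)+N(s,t)-z(0)/2\ \ge\ I+N(s,t)-2z(s-a).$$

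Let $v=t-s\in(0,b]$, so that $s-a\le b-v$. On $[0,b]$ we have $\psi(v)\ge(v-q)^2/C$. Young's inequality then gives

$$2z(b-v)\le C\Big(\lambda^{1/3}K^{5/6}+\sqrt{\lambda K|v-q|}\Big)\le\frac\eta4\lambda\psi(v)+o(\Gamma).$$

By (T1), $D(s,t)\ge(1-\eta/4)\lambda\psi(v)-CK$. Combining these bounds with (4) yields

$$\Delta(s,t)\le Q(s)-I-(1-\eta/2)\lambda\psi(t-s)+o(\Gamma). \tag{11}$$

*Step 3: Runs without late slots.* Let $b\le t\le u$ be grid times with no late slot in $(t,u]$. Every request with $e_i\in(t,u]$ and $S_i\le b-\varepsilon$ is booked. This includes all the short ones. The rest form a Poisson count with mean $\lambda(\xi-O(\varepsilon))(u-t)$. By (T1),

$$\Delta(t,u)\le-(1-\eta/2)\lambda\xi(u-t)+CK. \tag{12}$$

*Step 4: Tracing backward.* Start with $u=T$. As long as there is a late slot in $(b,u]$, replace $u$ by the witness of the last such slot. This produces grid times $t_0<\cdots<t_n=T$ with no late slot in $(b,t_0]$.

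The slope of $\psi_b$ is at most $\xi$, so $\psi_b(v+y)\le\psi(v)+\xi y$ for $v\le b$ and $y\ge0$. Adding (11) and (12), and writing $v_k=t_{k+1}-t_k$, we obtain

$$\Delta(t_k,t_{k+1})\le Q(t_k)-I-(1-\eta/2)\lambda\psi_b(v_k)+o(\Gamma).$$

Sum over $k<n$. Lemma 2, $Q(t_n)\ge0$, and $I=\lambda m+(c+o(1))\Gamma$ give

$$\Delta(t_0,T)\le C\lambda+\sum_{k<n}\Big[(1-c+5\eta)\Gamma-\frac\eta2\lambda\psi_b(v_k)\Big]. \tag{13}$$

Let $\gamma=(1-c+6\eta)\Gamma/q$. We claim that

$$|\gamma|\,|v-q|\le\eta\Gamma+\frac\eta2\lambda\psi_b(v)\qquad\text{for all }v\ge0.$$

If $|v-q|\le b-q$, the left side is $o(\Gamma)$. Otherwise, convexity gives $\psi_b(v)\ge(b-q)|v-q|/C$, and $\Gamma=o(\lambda(b-q))$. This proves the claim.

Each bracket in (13) is thus at most $\gamma v_k$, so $\Delta(t_0,T)\le C\lambda+\gamma(T-t_0)$. We also have $\Delta(0,t_0)\le C\lambda+\gamma t_0$. This follows from $A(0,b)\le C\lambda$ and $|\gamma|=o(\lambda\xi)$, together with (12) if $t_0>b$. Hence

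$$\Delta(0,T)\le C\lambda+\gamma T.$$

On our event, at least $A(0,T)-C\lambda-\gamma T$ requests are therefore served in the cycle. By Cauchy–Schwarz, the complementary event changes the expectation of this bound by $o(1)$. Since $T\asymp\lambda$, the service rate is at least $\alpha\lambda-\gamma-O(1)$. The algorithm does not depend on $\eta$, which is arbitrary, so the result follows. $\square$

### A.7. Proofs of Propositions 3 and 4

*Proof of Proposition 3.* Under FIFO, a battery stays for $I$ interarrival times, independently of its recharge time. The served fraction is $EF(X)$, where $X$ is Gamma with shape $I$ and rate $\lambda$. This fraction is nondecreasing in $I$ and tends to $F(y)$ when $I/\lambda\to y$. Since $F$ crosses $\alpha$ strictly at $q$, the first claim follows.

For HSF, consider a request at time $a$, and call a battery *timely* if its ready time is at most $a$. Let $X_a$ count the arrivals in $(0,a)$ with untimely batteries. It is Poisson, with mean tending to $\lambda ES$ as $a\to\infty$. If $X_a<I$, the request is served.

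If $X_a\ge I$, the stock has at some earlier point contained no timely battery, because HSF always hands out timely batteries first. From then on, each timely battery leaves at the next arrival. The request at $a$ can then be served only if the immediately preceding arrival brought a timely battery. This has probability at most $\|f\|_\infty/\lambda$.

The served fraction is therefore $P(\mathrm{Poisson}(\lambda ES)<I)+O(1/\lambda)$, uniformly in $I$. The Berry–Esseen theorem gives the second claim. $\square$

*Proof of Proposition 4.* The variable $Y$ lies in a fixed compact subset of $(0,\infty)$. On that set, (3) gives $I^*(\nu y)=\nu my+\Gamma(\nu)(y^{1/3}+o(1))$ uniformly. It remains to maximize $EY^{1/3}$. We use the classical moment argument that underlies Proposition 1 of Mak et al. (2013); see also Birge and Dulá (1991).

Condition on all factors but $\tilde z_l$. As a function of that factor, $Y^{1/3}$ has a nonnegative third derivative. On the support, it thus lies below the quadratic that matches its value and slope at the lower atom and its value at $\bar z_l$. The expectation of this quadratic is fixed by the two moments, and the two-point law attains it. Replace the factors one at a time. $\square$
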